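\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Bits}{\operatorname{Bits}}
\newcommand{\dist}{\operatorname{dist}}

\title{The Bit Complexity of Distributionally Robust Federated Learning\\ for Every Mixture Uncertainty Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributionally robust federated learning fits one model to the worst admissible mixture of $n$ client losses. Many algorithms save communication on this task. We determine how much communication the task requires, up to logarithmic factors, in high dimension and at small error. Let $\cA$ be any closed convex set of admissible mixtures, and let client $i$ hold an $L_i$-smooth convex loss on a ball of diameter $D$ in $\R^d$. The total number of bits that the clients must upload to reach error $\eps$ is
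\[
\widetilde\Theta\Big(\frac{dD}{\sqrt\eps}\,\min_{j}\max_{\alpha\in\cA}\sum_{i\ne j}\sqrt{\alpha_iL_i}\Big).
\]
The lower bound holds for all randomized interactive protocols, with arbitrary messages and unlimited local computation. The upper bound comes from a first-order method that samples each client according to its current adversarial weight and the age of its last report. Thus robustness to all of $\cA$ costs about as much as training for the hardest single mixture in $\cA$. For the worst-client objective, the cost grows as $\sqrt n$, for both smooth and nonsmooth losses.
\end{abstract}

\section{Introduction}

\begin{table}[t]
\centering\small
\caption{Leading term of the total upload, in units of one $d$-dimensional vector and without logarithms. Here $L_i=L$, $\kappa=LD^2/\eps$, and $q$ clients take part in a round. The first two methods use stochastic local gradients, and only their dependence on $q$ and $\eps$ is shown.}
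\label{tab}
\begin{tabular}{llll}
\toprule
Method & Mixtures & Upload & Shown optimal among\\
\midrule
BiDRO-FedAvg \cite{liu} & simplex & $q\eps^{-7/3}$ & --\\
DRFA \cite{deng} & simplex & $q\eps^{-2}$ & --\\
DRAO \cite{lanzhang} & convex set & $n\sqrt\kappa$ & span-type methods (rounds)\\
ADIANA \cite{adiana,he} & uniform only & $\sqrt{n\kappa}$ & span-type methods, unbiased compressors\\
\textbf{This paper} & convex set & $\sqrt{n\kappa}$ & \textbf{all protocols}\\
\bottomrule
\end{tabular}

\smallskip
\emph{Note:} the last row is for sets that contain the uniform mixture. Theorem~\ref{thm:main} treats all sets.
\end{table}

In federated learning, clients keep their data and train a model by exchanging messages with a server \cite{fedavg}. The proportions in which the clients will appear at deployment are rarely known, so agnostic federated learning minimizes the loss of the worst admissible mixture \cite{mohri}. Liu, Li, You and Cherukuri \cite{liu} also surround each client's data with its own Wasserstein ball, and ask whether the resulting problem can be solved with little communication. A full answer requires the least amount of communication that any method can use.

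One line of work designs algorithms. Methods based on local updates reach error $\eps$ in $O(\eps^{-2})$ rounds \cite{deng}, or in $O(\eps^{-7/3})$ rounds with Wasserstein penalties \cite{liu}. Compression has been combined with adversarial weights at rate $O(1/\eps)$ \cite{unlock}, and for nonconvex losses \cite{bai}. Lan and Zhang \cite{lanzhang} attain $O(\eps^{-1/2})$ rounds, with every client sending a full vector in every round. For fixed uniform weights, compression saves a further factor of order $\sqrt n$ at high accuracy \cite{adiana,he}. These results leave open whether that saving survives adversarial weights, and whether another kind of message could save more.

A second line proves lower bounds. The bounds that grow polynomially in $1/\eps$ restrict the algorithm to an oracle or to a span of previously computed vectors \cite{arjevani,woodworth,carmon,lanzhang,he}. Arjevani and Shamir \cite{arjevani} remove the restriction for one round and ask for multi-round bounds without it. The unrestricted bounds in \cite{tsitsiklis,alistarh,ghadiri} amount to about one vector per client, and \cite{alistarh} leaves the dependence on conditioning open. Bounds of order $d^2$ are proved for exact solutions in \cite{vempala} and for one-pass algorithms in \cite{dagan}. None of these unrestricted bounds captures the joint effect of the accuracy, the number of clients and the mixture set.

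This paper determines that joint effect; Table~\ref{tab} places the result among earlier ones. The contributions are as follows.
\begin{enumerate}
\item We prove a lower bound for arbitrary protocols in which the costs of the clients add up, although all clients work in the same $d$ coordinates. A direct sum of two-client problems cannot give this, because dividing the coordinates among the pairs shortens every message.
\item We give a matching algorithm for every convex mixture set and for client-dependent smoothness. It does not know the worst mixture in advance, and its adversarial weights may change arbitrarily between steps.
\item We deduce the price of robustness in bits, and the bit complexity of the nonsmooth worst-client problem. The lower bounds apply to both Wasserstein formulations of \cite{liu}.
\end{enumerate}

\textbf{Notations:} We write $[n]=\{1,\dots,n\}$ and $\Delta_{n-1}$ for the probability simplex. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Logarithms, entropies and mutual information $I(\cdot\,;\cdot)$ use base $e$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

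\section{Problem statement}

\subsection{Robust objective}
Let $n\ge2$, let $\cX\subset\R^d$ be convex and compact with diameter $D$, and let $\cA\subseteq\Delta_{n-1}$ be nonempty, closed and convex. Only client $i$ knows the function $F_i$. The problem is
\begin{equation}\label{eq:problem}
F^\star=\min_{x\in\cX}F(x),\qquad F(x)=\max_{\alpha\in\cA}\sum_{i=1}^n\alpha_iF_i(x).
\end{equation}
A singleton $\cA$ gives ordinary federated learning. In \cite{liu}, $\cA=\Delta_{n-1}$. There, $F_i(x)$ is either the largest expectation of a loss $\ell(x,\xi)$ over a Wasserstein ball, or the penalized version
\[
F_i(x)=\E_{\xi'\sim\widehat{\mathbb P}_i}\max_{\xi\in\Xi}\{\ell(x,\xi)-\rho_i\|\xi-\xi'\|^2\},
\]
written here for the quadratic transport cost and the empirical distribution $\widehat{\mathbb P}_i$. Different data and penalties lead to different smoothness constants, so we keep one constant per client.

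\begin{assumption}\label{ass}
Each $F_i$ is convex on $\R^d$ and has an $L_i$-Lipschitz gradient, where $0<L_i\le G/D$. On $\cX$, $\|\nabla F_i\|\le G$ and $|F_i|\le GD$.
\end{assumption}

The bound $G$ enters our results only through logarithms and the required dimension.

\subsection{Communication model}
The sets $\cX,\cA$, the constants and a random string are public. In a \emph{protocol}, the clients upload bits one at a time. The earlier bits and the random string determine who speaks next. The speaker's bit is any measurable function of these and of its own $F_i$. The output $\hat x\in\cX$ is a function of the transcript and the random string. The cost is the largest possible number of uploaded bits.

This is the blackboard model. A server can implement it by broadcasting each bit that it receives. Conversely, the server has no data, so its messages are functions of the uploads and the randomness. A lower bound in this model therefore covers every scheme for local updates, client selection and compression, even with a free downlink.

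\subsection{Problem formulation}
Let $\Bits(\cA,\eps)$ be the least cost of a protocol that achieves $F(\hat x)\le F^\star+\eps$ with probability at least $2/3$ on every instance satisfying Assumption~\ref{ass}. We study two questions.
\begin{enumerate}
\item \textbf{Necessary communication:} How large is $\Bits(\cA,\eps)$?
\item \textbf{Price of robustness:} How does it compare with the cost for a known mixture?
\end{enumerate}
The answers are expressed through
\begin{equation}\label{eq:Lambda}
\Lambda=\min_{j\in[n]}\max_{\alpha\in\cA}\sum_{i\ne j}\sqrt{\alpha_iL_i},\qquad
M=\frac{\Lambda D}{\sqrt\eps},\qquad K=\frac{GD}{\eps}.
\end{equation}
One client is left out of the sum because it can carry out the optimization locally. By Cauchy--Schwarz, $M^2\le nK$.

\begin{theorem}[Bit Complexity of Robust Federated Learning]\label{thm:main}
There are absolute constants $c,C>0$ with the following property. If $\cX$ is a Euclidean ball, $M\ge Cn$ and $d\ge K^{10}$, then
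\[
\frac{c\,dM}{\log n}\le\Bits(\cA,\eps)\le C\,dM\log^4K.
\]
The same two bounds hold for $\max_{\alpha\in\cA}\Bits(\{\alpha\},\eps)$.
\end{theorem}
\noindent\textit{Proof.} See Appendix~\ref{app:main}, which combines the results of Sections~\ref{sec:lower} and~\ref{sec:conv}.

\medskip
The condition $M\ge Cn$ says that $\eps$ is small enough for the cost to exceed one vector per client.

\section{Communication lower bounds}\label{sec:lower}
We first bound the cost of a regression problem, and then reduce that problem to \eqref{eq:problem}.

\subsection{A barely overdetermined regression problem}
Take $m\ge2$ clients, an integer $r$ with $mr=(1+\gamma)d$ for a small $\gamma>0$, and $\beta\ge1$. Let $\theta,\omega_1,\dots,\omega_m$ be standard Gaussian vectors in $\R^d$. Let $P_1,\dots,P_m$ be orthogonal projectors onto uniformly random $r$-dimensional subspaces. All of these are independent. Client $i$ receives
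\begin{equation}\label{eq:data}
X_i=(P_i,Y_i),\qquad Y_i=P_i(\theta+\beta^{-1/2}\omega_i).
\end{equation}

\begin{theorem}[Cost of Many-Client Regression]\label{thm:est}
There are absolute constants $\gamma_0,c,C>0$ with the following property. Let $0<\gamma\le\gamma_0$ and $d\ge C\beta^4m^5\gamma^{-2}\log d$. If a protocol of cost $B$ outputs $\hat\theta$ with $\|\hat\theta-\theta\|^2\le\gamma^{3/2}d$ with probability at least $3/4$, then
\[
B\ge c\,m\,d\,\gamma^{-1}\log(1/\gamma).
\]
\end{theorem}
\noindent\textit{Proof.} See Appendix~\ref{app:est}.

\medskip
The proof follows the posterior score, that is, the gradient in $\theta$ of the log posterior given the transcript. An accurate estimate requires a large score. The score is the sum of a prior term and one term per client. We show that a client's term carries at most about a fraction $r/d$ of the squared norm. These fractions add up to only $1+\gamma$. Hence the squared norm cannot grow by a factor $1+C\gamma$ unless most clients contribute. Each contribution exposes a new direction in the client's private subspace, and each such direction costs $\Omega(d)$ bits.

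Scores have been used for communication-constrained estimation in \cite{barnes}, and square Gaussian systems give gradient lower bounds in \cite{braverman}. The cap on each client's share is suggested by the state evolution of message passing \cite{vamp}. Our use of side information resembles pinning \cite{montanari}.

\subsection{From regression to robust learning}

\begin{proposition}[Lower Bound from One Mixture]\label{prop:lower}
There are absolute constants $k_0,c>0$ with the following property. Let $\cX$ be a ball and $d\ge K^{10}$. Let $\alpha\in\cA$ and $k\ge k_0$, and let $\mathcal I$ be a set of $m\ge2$ clients with $\alpha_iL_iD^2\ge k^2\eps$ for $i\in\mathcal I$. Then
\[
\Bits(\cA,\eps)\ge c\,m\,k\,d.
\]
The bound holds even for protocols that only guarantee $F(\hat x)\le2\eps$, with probability $2/3$, on instances with $F^\star\le\eps/4$ and
\begin{equation}\label{eq:hard}
F_i(x)=\frac{k^2\eps}{2\alpha_iD^2}\dist(x,E_i)^2\quad(i\in\mathcal I),\qquad F_i=0\quad(i\notin\mathcal I).
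\end{equation}
Here each $E_i$ is an affine subspace with $\dist(x,E_i)\le D$ on $\cX$.
\end{proposition}
\noindent\textit{Proof.} See Appendix~\ref{app:red}.

\begin{remark}[Wasserstein Instances]
The bound applies to both formulations of \cite{liu}, for any given radii or penalties. Center $\cX$ at the origin and write a function in \eqref{eq:hard} as $\frac12x^\top Ux+v^\top x+w$. Give the client the single sample $\xi=t(U,v,w)$, and let $\ell(x,\xi)$ be this quadratic. The sample space $\Xi$ is the compact convex set defined by $0\preceq U\preceq(G/D)I$, $\|v\|\le G$ and $|w|\le GD$. The loss is linear in $\xi$, with a Lipschitz constant proportional to $1/t$. For large $t$, each robust local objective therefore lies between $F_i$ and $F_i+\eps/2$. An $\eps$-solution of the robust problem then has $F(\hat x)\le2\eps$.
\end{remark}

\section{Algorithm design}\label{sec:alg}
In this section and the next theorem, $\cX$ need not be a ball. Number the clients so that $j=1$ attains the minimum in \eqref{eq:Lambda}. Client~$1$, the \emph{hub}, runs the iteration, and the others supply gradients on request.

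The method borrows negative momentum from Katyusha \cite{katyusha} and an inner loop from gradient sliding \cite{sliding}. For fixed weights, square-root sampling rates are familiar from \cite{nuacdm}. Here the weights move, so the right rate for a client is not known beforehand. We therefore keep a snapshot at every dyadic time scale, and let each client use the finest snapshot at which its gradient is known.

\subsection{Parameters and snapshots}
Let $T=2^J$ be the smallest power of two with $T\ge10(J+1)(1+M)$, and set
\[
a=\frac{2(J+1)}T,\qquad \mu=\frac{\eps T}{48D^2},\qquad
b_j=2^{-j-1}\ \ (1\le j\le J),\qquad b_0=1-a-\sum_{j=1}^Jb_j .
\]
These choices give
\begin{equation}\label{eq:params}
a\Lambda^2\le\mu,\qquad 2^{-j}/4\le b_j\le2^{-j}\quad(0\le j\le J).
\end{equation}
Write $H_N=\sum_{s\le N}1/s$. Let $N$ be the least positive integer with $(G+\mu D)^2H_N/(2\mu N)\le\eps/96$. Set the relative precision to $\zeta=1/(500KT)$.

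A \emph{stage} has steps $t=0,\dots,T-1$ and produces points $x^1,\dots,x^T$ from a starting point $x^0$. The \emph{blocks of level $j$} are the sets $\{q2^j,\dots,(q+1)2^j-1\}$. For $t$ in such a block, the snapshot $w_j^t$ is $x^0$ if $q=0$. Otherwise it is the average of $x^{(q-1)2^j+1},\dots,x^{q2^j}$.

A client \emph{refreshes} at step $t$ by uploading its gradients at $w_0^t,\dots,w_J^t$. At the start of step $t$, let $j_i$ be the lowest level at which $t$ shares a block with the last refresh of client $i$. The gradient $h_i=\nabla F_i(w_{j_i}^t)$ has then already been uploaded.

\subsection{The protocol}
\noindent\textbf{Algorithm 1.} Run $\lceil\log_2(16K)\rceil$ stages. The first starts at any public point of $\cX$, and each later one starts at the preceding output. A stage begins with $z^0=x^0$ and with every client uploading $\nabla F_i(x^0)$, which counts as a refresh at step $0$. Step $t$ proceeds as follows.
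\begin{enumerate}
\item Define $x(u)=au+\sum_jb_jw_j^t$ and $y=x(z^t)$. The local models are $\tilde F_1=F_1$ and
\[
\tilde F_i(x)=F_i(y)+\ip{\nabla F_i(y)}{x-y}\qquad(i\ge2).
\]
\item The hub sets $u^1=z^t$ and does the following for $s=1,\dots,N$.
\begin{enumerate}
\item It obtains estimates $v_i$ of $\tilde F_i(x(u^s))$ and picks $\alpha^s\in\arg\max_{\alpha\in\cA}\ip\alpha v$.
\item For $i\ge2$, it draws independent Bernoulli variables $\chi_i$ with means
\[
p_i=\min\Big\{1,\frac{a\,\alpha_i^sL_i}{\mu\,s\,b_{j_i}}\Big\}
\]
and announces them. The first time that $\chi_i=1$ during step $t$, client $i$ uploads $\nabla F_i(y)$ and refreshes. The values $j_i,h_i$ stay fixed until step $t$ ends.
\item Omitting terms with $\alpha_i^s=0$, it computes
\begin{align*}
g^s&=\alpha_1^s\nabla F_1(x(u^s))+\sum_{i\ge2}\alpha_i^s\Big[h_i+\frac{\chi_i}{p_i}\big(\nabla F_i(y)-h_i\big)\Big],\\
u^{s+1}&=\operatorname{Proj}_{\cX}\Big(z^t-\frac{g^1+\dots+g^s}{\mu s}\Big).
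\end{align*}
\end{enumerate}
\item The hub uploads $x^{t+1}=\frac1N\sum_sx(u^s)$ and $z^{t+1}=u^{N+1}$.
\end{enumerate}
The stage outputs $\frac1T\sum_{t=1}^Tx^t$.

\medskip
\textbf{Encoding vectors:} Gradients are rounded to a $\zeta G$-net of the ball of radius $G$. The points $x^{t+1},z^{t+1}$ are rounded to a $\zeta D$-net of $\cX$. All parties use the rounded vectors. Each vector takes $O(d\log(1/\zeta))$ bits.

\textbf{Estimating values:} The point $u^s$ is known only to the hub, so step 2(a) uses the random-sign sketch of \cite{ams}. For each of $\lceil12n/\zeta^2\rceil$ fresh public vectors $\sigma\in\{\pm1\}^d$, client $i\ge2$ uploads $\ip\sigma{\nabla F_i(y)}$. It also uploads $F_i(y)$. The hub adds to $F_i(y)$ the average of the products $\ip\sigma{\nabla F_i(y)}\ip\sigma{x(u^s)-y}$. Each product is unbiased for the required inner product and has second moment at most $3G^2D^2$. With $O(\log(d/\zeta))$ bits per scalar, this gives
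\begin{equation}\label{eq:sketch}
\E\max_i|v_i-\tilde F_i(x(u^s))|\le\zeta GD .
\end{equation}

\section{Convergence analysis}\label{sec:conv}

\begin{theorem}[Accuracy and Cost of Algorithm 1]\label{thm:upper}
Let Assumption~\ref{ass} hold, with $n\le K$ and $d\ge K^{10}$. Algorithm~1 returns $\hat x$ with $\E F(\hat x)-F^\star\le\eps/8$. It uploads at most $Cd(n+M)\log^4K$ bits in expectation.
\end{theorem}
\noindent\textit{Proof.} See Appendix~\ref{app:upper}.

\begin{remark}[Price of Robustness]
For a known mixture $\alpha$, $\Lambda$ is the sum of the numbers $\sqrt{\alpha_iL_i}$ without the largest one. For the full simplex, $\Lambda=(\sum_iL_i-\max_iL_i)^{1/2}$. If all $L_i$ equal $L$, every $\cA$ that contains the uniform mixture has $\Lambda=\Theta(\sqrt{nL})$. Robustness is then free up to logarithms. If two clients have constant $L$ and the others are nearly linear, passing from the uniform mixture to the simplex multiplies $\Lambda$ by about $\sqrt n$.
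\end{remark}

\begin{remark}[Participation and Queries]
In the range of Theorem~\ref{thm:main}, any method in which $q$ clients upload $\widetilde O(d)$ bits each per round needs $\widetilde\Omega(M/q)$ rounds. The bit complexity is also not $d$ times the oracle complexity. With $\kappa=LD^2/\eps$, the worst-client problem needs $\Omega(n\kappa^{1/3})$ first-order queries \cite{carmon}, which exceeds $\sqrt{n\kappa}$ when $n>\kappa^{1/3}$. In Algorithm~1, most evaluated gradients are only sketched.
\end{remark}

A worst case over a Wasserstein ball need not be smooth. The next result covers such losses.

\begin{corollary}[Nonsmooth Worst-Client Learning]\label{cor}
Let $\cX$ be a ball and $\cA=\Delta_{n-1}$. Replace Assumption~\ref{ass} by the condition that each $F_i$ is convex, $G$-Lipschitz and bounded in absolute value by $GD$ on $\cX$. If $n\le cK^2$ and $d\ge(2K^2)^{10}$, the least cost of a protocol lies between $c\,d\sqrt n\,K$ and $C\,d\sqrt n\,K\log^4K$.
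\end{corollary}
\noindent\textit{Proof.} See Appendix~\ref{app:main}.

\section{Conclusion}
In high dimension, the single quantity $\Lambda$ determines the number of bits needed for distributionally robust federated learning, up to logarithms. No form of local computation or compression improves on it, and a first-order method attains it for every convex mixture set.

Several questions remain. We have not optimized the condition $d\ge K^{10}$, and the constants are large. Algorithm~1 uses exact local gradients and many short exchanges, so it is not designed to minimize computation or rounds. It also relies on a broadcast downlink. When each recipient is charged separately, the lower bound still holds, but we do not prove that it is tight.

\appendix
\section{Proofs of the communication lower bounds}
We use two published facts.
\begin{itemize}
\item[(F1)] If $U$ is Haar distributed on $SO(d)$ and $f$ is $1$-Lipschitz in the Frobenius norm, then $\log\E e^{t(f(U)-\E f(U))}\le Ct^2/d$ for all $t$. This follows from the logarithmic Sobolev inequality on $SO(d)$ \cite[Chapter~5]{meckes}.
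\item[(F2)] For a standard Gaussian $a\times b$ matrix with $a\ge b$, each of the events $s_{\max}>\sqrt a+\sqrt b+t$ and $s_{\min}<\sqrt a-\sqrt b-t$ has probability at most $e^{-t^2/2}$ \cite[Theorem~II.13]{ds}.
\end{itemize}
In the model \eqref{eq:data}, write $X=(X_i)_i$ and $P=(P_i)_i$, and put
\[
p=\frac rd,\quad Q_i=P_i-pI,\quad N_i=\beta(Y_i-P_i\theta)=\sqrt\beta P_i\omega_i,\quad
Z=-\theta+\sum_iN_i,\quad H=I+\beta\sum_iP_i .
\]
We take $\gamma\le0.1$, so that $1/m\le p\le0.55$. Let $Q$ be the $md\times d$ matrix that stacks the $Q_i$. Then $\E Q=0$, $\|Q\|^2\le m$ and $\|Q\|_F^2\le2d$.

Given $X$, the vector $\theta$ is Gaussian with some mean $\bar\theta$ and covariance $H^{-1}$, and $Z=-H(\theta-\bar\theta)$. Hence $\E\|Z\|^2=\operatorname{tr}H\le3\beta d$. Also $\E\|\sum_iP_i\|_F^2=mr+m(m-1)p^2d\le3d$, so $\E\|H\|_F^2\le8\beta^2d$.

\subsection{Auxiliary lemmas}

\begin{lemma}[Cost of Revealing a Subspace]\label{lem:info}
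For every random variable $\cO$, $\ \E\|\E[Q\mid\cO]\|_F^2\le C\,I(P;\cO)/d$.
\end{lemma}
\begin{proof}
Write $P_i=U_iP_0U_i^\top$ with independent Haar matrices $U_i$. The map $U_i\mapsto\ip{P_i}{\Gamma_i}$ is $2\|\Gamma_i\|_F$-Lipschitz. By (F1), $\log\E e^{\ip Q\Gamma}\le C_1\|\Gamma\|_F^2/d$ for every fixed $\Gamma$, with $C_1$ absolute. Suppose that a law of $P$ has relative entropy $\eta$ from the prior, and let $\bar Q$ be the mean of $Q$ under it. The Donsker--Varadhan inequality gives $\ip{\bar Q}\Gamma\le\eta+C_1\|\Gamma\|_F^2/d$. The choice $\Gamma=d\bar Q/(2C_1)$ yields $\|\bar Q\|_F^2\le4C_1\eta/d$. Apply this to the conditional law given $\cO$ and average.
\end{proof}

The vector $QZ$ has expected squared norm of order $\beta d$. The next lemma shows that a short transcript predicts very little of it, even when $\theta$ is given.

\begin{lemma}[Approximate Score Identity]\label{lem:score}
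Let $\Pi$ be a discrete function of $X$ with entropy at most $B$. Let $W$ be a discrete function of $(X,\theta)$ with entropy at most $b$. Then $e=\E[QZ\mid\theta,\Pi,W]$ satisfies
\[
\E\|e\|^2\le C\beta\sqrt{m(B+db+d)} .
\]
\end{lemma}
\begin{proof}
Fix $h>0$ and an independent $g_0\sim\mathcal N(0,I)$. Define
\[
g=g_0-hZ,\qquad \theta'=\theta-hg .
\]
Condition on $X$ and work in an eigenbasis of $H$, where the coordinates are independent. Consider a coordinate with eigenvalue $\lambda$. Put $\kappa=h\sqrt\lambda$, $s=\sqrt\lambda(\theta-\bar\theta)$ and $s'=\sqrt\lambda(\theta'-\bar\theta)$. The pair $(s,g_0)$ is standard Gaussian, and
\[
s'=(1-\kappa^2)s-\kappa g_0,\qquad g=\kappa s+g_0 .
\]
This linear map has determinant $1$ and squared Frobenius norm $2+\kappa^4$. So the law of $(s',g)$ has relative entropy $\kappa^4/2$ from the standard Gaussian. Summing over coordinates, the law of $(X,\theta',g)$ has relative entropy
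\[
\eta=\tfrac12h^4\E\|H\|_F^2\le4h^4\beta^2d
\]
from the law of $(X,\theta,g_0)$. Since $P$ and $\theta$ are independent, data processing and the chain rule give
\begin{equation}\label{eq:eta}
I(P;\theta')\le\eta,\qquad I(X;g\mid\theta')\le\eta .
\end{equation}
In each coordinate, $\operatorname{Var}s'=1-\kappa^2+\kappa^4\ge\max\{3/4,\kappa^2\}$ and $\operatorname{Cov}(g,s')=-\kappa^3$. The conditional variance of $g$ given $s'$ is $1/\operatorname{Var}s'$. Thus, given $(X,\theta')$, the vector $g$ is Gaussian with covariance at most $\frac43I$. Its conditional mean $\bar g$ satisfies $\E\|\bar g\|^2\le\E\sum\kappa^4=2\eta$.

Given $(X,\theta')$, draw $d$ independent copies $g^1,\dots,g^d$ of $g$. Put $\theta^l=\theta'+hg^l$ and $W^l=W(X,\theta^l)$. Each $(X,\theta^l,g^l)$ has the law of $(X,\theta,g)$. Let $\cO=(\theta',\Pi,(g^l,W^l)_{l\le d})$ and $\bar Q=\E[Q\mid\cO]$. By \eqref{eq:eta} and conditional independence of the copies, $I(P;\cO)\le(d+1)\eta+B+db$. Lemma~\ref{lem:info} gives
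\[
\E\|\bar Q\|_F^2\le C(\eta+B/d+b).
\]

Because $g_0$ is centered and independent of $(X,\theta)$, we have $\E[Qg\mid\theta,\Pi,W]=-he$. The variables $\theta^l,\Pi,W^l,g^l$ are all functions of $\cO$. Jensen's inequality therefore gives $h^2\E\|e\|^2\le\E\|\bar Qg^l\|^2$ for each $l$.

Let $\tilde G$ be the $d\times d$ matrix with columns $g^l-\bar g$. By (F2), $\E(\|\tilde G\|^2-12d)_+\le C$. Average the last inequality over $l$, and use $\|\bar Q\|^2\le m$ and $\|\bar Q\|_F^2\le2d$:
\[
h^2\E\|e\|^2\le2m\E\|\bar g\|^2+\frac2d\E\big[\|\bar Q\|_F^2\|\tilde G\|^2\big]
\le4m\eta+24\E\|\bar Q\|_F^2+C .
\]
Hence $\E\|e\|^2\le C\big(mh^2\beta^2d+(B+db+d)/(dh^2)\big)$. Optimizing over $h$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:est}}\label{app:est}
Fix the random string so that the success probability remains at least $3/4$. The transcript $\Pi$ is now a function of $X$. Put
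\[
A=10^4,\qquad \nu=\Big\lfloor\frac{\log(1/\gamma)}{8A\gamma}\Big\rfloor,\qquad v_j=2d\,e^{A\gamma j}\quad(1\le j\le2\nu).
\]
Take $\gamma_0$ so small that $1\le\nu\le\gamma^{-2}$ and $e^{(A+13)\gamma}\le2$. We prove $B\ge c\nu md$, so we may assume $B\le\nu md$.

\medskip\noindent\textbf{Step 1: an augmented transcript.}
For the analysis only, we insert extra announcements between the bits of the protocol. Time advances in slots. Let $\cG_t$ be generated by $\theta$ and the announcements in the first $t$ slots, and let $\E_t=\E[\,\cdot\mid\cG_t]$. At time $t$, define
\[
S_i=\E_tN_i,\qquad S=\E_tZ,\qquad u_i=S-S_i,\qquad z_i=S_i-pS,\qquad V=d+\gamma\|S\|^2 .
\]
With $\tau_0=-2$, let $\tau_j$ be the first time $t\ge\tau_{j-1}+2$ with $V(t)\ge v_j$, for $j\le2\nu$.

The slots $\tau_j+1$ and $\tau_j+2$ form the $j$th \emph{probe}. In it, every client $l$ announces the $m$ numbers $\ip{N_l}{z_i(\tau_j)}$, $i\in[m]$, rounded to the nearest integers. The first $\lfloor m/2\rfloor$ clients speak in the first slot, and the others speak in the second. Every other slot carries the next bit of the protocol, which ignores the probes. The process is frozen once the protocol has ended and no probe is due.

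The final $\sigma$-field is $\cG=\sigma(\theta,\Pi,W)$, where $W$ lists the $2\nu m^2$ probe values, with zeros for unused probes. By Doob's inequality, each value has expected modulus at most $C\beta d\le d^2$. So $W$ has entropy $b\le C\nu m^2\log d$.

The $X_i$ are independent given $\theta$. Each announcement is a function of $\theta$, the past and one $X_i$. Conditioning on the announcements therefore restricts each $X_i$ separately. It follows that the $X_i$ are independent given $\cG_t$, and that $S_i$ does not change in a slot in which client $i$ is silent.

After probe $j$, each $\ip{N_l}{z_i(\tau_j)}$ lies in a known interval of length one. Since $1+pm\le3$,
\begin{equation}\label{eq:pin}
|\ip{z_i(t)-z_i(t')}{z_i(\tau_j)}|\le3\qquad\text{for all }t,t'\ge\tau_j+2 .
\end{equation}

\medskip\noindent\textbf{Step 2: a conservation law.}
Conditional independence and $P_iN_i=N_i$ give the following expressions for three kinds of martingales:
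\begin{align*}
e_i&:=\E_t[Q_iZ]=z_i+(\E_tP_i)u_i,\\
c_i&:=\E_t\ip{N_i}{Z-N_i}=\ip{S_i}{u_i},\\
c_0&:=-\E_t\ip\theta Z-d=-\ip\theta S-d .
\end{align*}
Define $q_i=p\|S\|^2-\|S_i\|^2$ and $f_i=\ip{u_i+2z_i}{e_i}$. Then $\ip S{z_i}=c_i-q_i$, $\sum_iz_i=\theta-\gamma S$ and $u_i+z_i=(1-p)S$. These relations give three exact identities:
\begin{align}
\sum_{i=1}^m(q_i-c_i)&=V+c_0,\label{eq:id1}\\
\E_t\|P_iu_i+z_i\|^2&=\ip{u_i+2z_i}{e_i-z_i}+\|z_i\|^2=(1-p)(q_i-c_i)+f_i,\label{eq:id2}\\
\|z_i\|^2&=p(1-p)\|S\|^2-(1-2p)q_i-2pc_i.\label{eq:id3}
\end{align}
Put $\cE=|c_0|+\sum_i(|c_i|+|f_i|)$, and call time $t$ \emph{regular} if $\cE(t)\le d/10$.

The left side of \eqref{eq:id2} is nonnegative, so $q_i\ge-|c_i|-3|f_i|$. With \eqref{eq:id1}, this gives $\sum_i|q_i|\le V+7\cE$. Also $\|(I-P_i)z_i\|\le\|P_iu_i+z_i\|$. Hence, at every regular time,
\begin{equation}\label{eq:reg}
\sum_i|q_i|\le2V,\qquad
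\sum_i\E_t\|(I-P_i)z_i\|^2\le2V,\qquad
\sum_i\big|\|z_i\|^2-p(1-p)\|S\|^2\big|\le2V .
\end{equation}

\medskip\noindent\textbf{Step 3: with high probability, all times are regular.}
Given $P_i$ and $Z-N_i$, the vector $N_i$ has law $\mathcal N(0,\beta P_i)$. Thus $\E\ip{N_i}{Z-N_i}^2\le C\beta^2d$. Likewise, $\E(\ip\theta Z+d)^2\le C\beta d$. The martingale $u_i+2z_i=\E_t[(1-2p)Z+N_i]$ has second moment at most $C\beta d$. Doob's inequality, Cauchy--Schwarz and Lemma~\ref{lem:score} now give
\[
\E\max_t\cE(t)\le Cm\beta\sqrt d+C(m\beta d)^{1/2}\Big(\beta\sqrt{m(B+db+d)}\Big)^{1/2}
\le Cd\Big(\frac{\beta^4m^5\nu\log d}{d}\Big)^{1/4}.
\]
The assumption on $d$ makes this at most $d/100$. So all times are regular with probability at least $0.9$.

\medskip\noindent\textbf{Step 4: success forces all the probes to occur.}
We have $S(0)=-\theta$. If time $0$ is regular, then $\|\theta\|^2\le1.1d$ and $V(0)\le2d$. Project $\hat\theta$ onto the ball of radius $2\sqrt d$; on this event its error does not increase.

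Given $X$, we have $Z\sim\mathcal N(0,H)$ and $\ip{\hat\theta-\theta}Z=\ip{\hat\theta-\bar\theta}Z+Z^\top H^{-1}Z$. Therefore
\[
\E\big(\ip{\hat\theta-\theta}Z-d\big)^2\le2d+(1+\beta m)\E\|\hat\theta-\bar\theta\|^2\le C\beta md .
\]
Conditioning on $\cG$ gives the same bound with the final $S$ in place of $Z$. So $\ip{\hat\theta-\theta}S\ge d/2$ with probability at least $0.9$. If the protocol also succeeds, then $\|S\|^2\ge d\gamma^{-3/2}/4$. For small $\gamma_0$, the final value of $V$ is then at least $2d\gamma^{-1/4}\ge v_{2\nu}$.

Let $\Omega$ be the event that all times are regular and $\tau_{2\nu}<\infty$. We have shown that $\Pr(\Omega)\ge1/2$.

\medskip\noindent\textbf{Step 5: $V$ has no large jumps.}
At least $\lfloor m/2\rfloor\ge m/3$ clients are silent in each slot. For each of them, $q_i$ changes by $p$ times the change in $\|S\|^2$. On $\Omega$, the first bound in \eqref{eq:reg} therefore gives
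\[
|V(t+1)-V(t)|\le6\gamma\big(V(t)+V(t+1)\big),
\]
and so $V(t+1)\le e^{13\gamma}V(t)$. Since $V(0)<v_1$ and $A>39$, induction on $j$ yields
\begin{equation}\label{eq:levels}
v_j\le V(\tau_j)\le e^{13\gamma}v_j,\qquad V(\tau_j+2)\le e^{39\gamma}v_j\qquad\text{on }\Omega .
\end{equation}

\medskip\noindent\textbf{Step 6: most clients expose many directions.}
For $j\le\nu$ with $\tau_{2j}<\infty$, put $\phi_{ij}=z_i(\tau_{2j})-z_i(\tau_{2j-1})$. By \eqref{eq:pin},
\begin{equation}\label{eq:orth}
|\ip{\phi_{ij}}{\phi_{il}}|\le6\qquad(j\ne l).
\end{equation}
Fix $j$, and write $\tau=\tau_{2j-1}$, $\tau'=\tau_{2j}$ and $v=v_{2j-1}$. Call the pair $(i,j)$ \emph{long} if
\begin{itemize}
\item $\tau$ and $\tau'$ are finite regular times at which $V\le2v$, and
\item $\|\phi_{ij}\|^2\ge Av/(5m)$.
\end{itemize}
Using \eqref{eq:pin} again,
\[
\|\phi_{ij}\|^2\ge\|z_i(\tau')\|^2+\|z_i(\tau)\|^2-2\ip{z_i(\tau+2)}{z_i(\tau)}-6
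\ge\|z_i(\tau')\|^2-\|z_i(\tau+2)\|^2-6 .
\]
On $\Omega$, \eqref{eq:levels} shows that $V\le2v$ at the times $\tau,\tau+2,\tau'$, and that $\|S(\tau')\|^2-\|S(\tau+2)\|^2\ge(A-39)v$. We also have $p(1-p)\ge0.45/m$ and $v\ge m$. The third bound in \eqref{eq:reg} thus gives
\[
\|\phi_{ij}\|^2\ge0.4Av/m-\delta_i,\qquad \delta_i\ge0,\qquad\sum_i\delta_i\le8v .
\]
Hence, on $\Omega$, the pair $(i,j)$ is long for all but $40m/A\le m/2$ clients $i$.

For long pairs, let $\hat\phi_{ij}=\phi_{ij}/\|\phi_{ij}\|$. The event that $\tau$ is finite and regular with $V(\tau)\le2v$ belongs to $\cG_\tau$, and similarly for $\tau'$. We may therefore apply the second bound in \eqref{eq:reg} separately at these two stopping times. This gives
\[
\E\sum_{i:\,(i,j)\text{ long}}\|(I-P_i)\hat\phi_{ij}\|^2\le\frac{5m}{Av}\cdot2(4v+4v)=\frac{80m}A .
\]

\medskip\noindent\textbf{Step 7: counting bits.}
Let $\Gamma_i=\sum_{j:\,(i,j)\text{ long}}\hat\phi_{ij}\hat\phi_{ij}^\top$, which is $\cG$-measurable. By \eqref{eq:orth}, $\|\Gamma_i\|_F^2\le\nu+\nu^2(m/d)^2\le2\nu$. For a unit vector $\phi$, we have $\phi^\top Q_i\phi=1-p-\|(I-P_i)\phi\|^2$. Step~6 and $\Pr(\Omega)\ge1/2$ give
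\[
\E\sum_i\ip{Q_i}{\Gamma_i}\ge0.45\cdot\frac12\cdot\frac{\nu m}2-\frac{80\nu m}A\ge\frac{\nu m}{10}.
\]
On the left, $Q_i$ may be replaced by $\E[Q_i\mid\cG]$. Since $P$ is independent of $\theta$, we have $I(P;\theta,\Pi,W)\le B+b$. Cauchy--Schwarz and Lemma~\ref{lem:info} yield
\[
(\nu m/10)^2\le2\nu m\cdot C(B+b)/d .
\]
Thus $B+b\ge c\nu md$. The term $b\le C\nu m^2\log d$ is at most half of the right side, by the assumption on $d$. This proves the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:red}
The functions \eqref{eq:hard} satisfy Assumption~\ref{ass}, so it suffices to prove the second statement. Let a protocol of cost $B$ with that guarantee be given; call it the solver. Center $\cX$ at the origin.

Summing the hypothesis over $\mathcal I$ gives $mk^2\le K$. Set $r=\lceil(1+200/k)d/m\rceil$. Then $200/k\le\gamma\le300/k$ and $m/\gamma^2\le K$. Set $\beta=K/\gamma^2$, so that
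\[
\beta^4m^5\gamma^{-2}=K^4(m/\gamma^2)^5\le K^9 .
\]
Since $d\ge K^{10}$ and $K\ge k_0^2$, Theorem~\ref{thm:est} applies when $k_0$ is large. Give the data \eqref{eq:data} to the clients in $\mathcal I$, and put $R(u)=\sum_i\|P_iu-Y_i\|^2$.

\medskip\noindent\textbf{Typical data.}
With probability at least $0.95$,
\begin{equation}\label{eq:typical}
R(0)\le200d,\qquad R(\theta)\le200d/\beta,\qquad \sum_iP_i\succeq\frac{\gamma^2}{144}I .
\end{equation}
The first two bounds follow from Markov's inequality. For the third, realize $P_i$ as the projector onto the row space of a Gaussian $r\times d$ matrix $G_i$. Then $P_i\succeq G_i^\top G_i/\|G_i\|^2$. By (F2), outside an event of probability $me^{-d/2}+e^{-\gamma^2d/50}$, every $\|G_i\|$ is at most $3\sqrt d$ and the stacked matrix has $s_{\min}\ge\gamma\sqrt d/4$.

Assume \eqref{eq:typical}, and put $s_*=200\gamma^4d\ge R(\theta)$. If $s\ge\max\{R(u),s_*\}$, then
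\begin{equation}\label{eq:radius}
\|u-\theta\|\le\frac{12}\gamma\big(\sqrt{R(u)}+\sqrt{R(\theta)}\big)\le\varrho:=\frac{24\sqrt s}\gamma .
\end{equation}

\medskip\noindent\textbf{Restarting the solver.}
We maintain a public pair $(u,s)$ with $R(u)\le s$, starting from $(0,200d)$. While $s>s_*$, call the solver with fresh randomness on \eqref{eq:hard}, where
\[
E_i=\{x:\ P_i(u+2\varrho x/D)=Y_i\}.
\]
On $\cX$ we have $\dist(x,E_i)=\frac D{2\varrho}\|P_i(u+2\varrho x/D)-Y_i\|\le D$. By \eqref{eq:radius}, the point $D(\theta-u)/(2\varrho)$ lies in $\cX$. Evaluating the functions there, and using $k^2\eps/(\alpha_iD^2)\le G/D$, gives
\[
F^\star\le\frac{GD\,R(\theta)}{8\varrho^2}\le\frac{\eps s_*}{4608\,s}\le\frac\eps4 .
\]
So the solver returns $F(\hat x)\le2\eps$ with probability at least $2/3$. In that case, $\hat u=u+2\varrho\hat x/D$ satisfies
\[
\frac{k^2\eps}{8\varrho^2}R(\hat u)=\sum_i\alpha_iF_i(\hat x)\le2\eps,
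\qquad\text{so}\qquad R(\hat u)\le\frac{9216\,s}{(\gamma k)^2}\le\frac s4 .
\]
After every call, each client in $\mathcal I$ reports $\|P_i\hat u-Y_i\|^2$, rounded up to a multiple of $s/(4m)$ and capped at $s$. This takes $O(m\log m)$ bits. If the reports sum to at most $s/2$, replace $(u,s)$ by $(\hat u,s/2)$. This rule preserves $R(u)\le s$ and accepts every successful call.

After $O(\log(1/\gamma))$ acceptances we have $s\le s_*$. Then \eqref{eq:radius}, applied with $s_*$, gives $\|u-\theta\|^2\le C\gamma^2d\le\gamma^{3/2}d$. By Markov's inequality, $C\log(1/\gamma)$ calls suffice with probability at least $0.9$. On all data, typical or not, we stop after that many calls and cut each call off at $B$ bits.

The resulting protocol succeeds with probability above $3/4$. Theorem~\ref{thm:est} gives
\[
C\log(1/\gamma)\,(B+m\log m)\ge c\,md\gamma^{-1}\log(1/\gamma),
\]
and hence $B\ge c\,mkd$. \qed

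\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Let $x^\star$ minimize $F$ on $\cX$. Write $\delta(x)=\E F(x)-F^\star$ and $r_t=\E\|z^t-x^\star\|^2$.

\subsection{Auxiliary lemmas}

\begin{lemma}[One-Step Bound]\label{lem:step}
In every stage and at every step,
\[
\delta(x^{t+1})\le\sum_jb_j\delta(w_j^t)+\frac{a\mu}2(r_t-r_{t+1})+\frac{a\eps}{48}.
\]
\end{lemma}
\begin{proof}
We omit the index $t$, and first treat all vectors and value estimates as exact. For $i\ge2$, put $\mathsf B_i=F_i(w_{j_i})-\tilde F_i(w_{j_i})$. Convexity and smoothness on $\R^d$ give $\|\nabla F_i(y)-h_i\|^2\le2L_i\mathsf B_i$ \cite[Theorem~2.1.5]{nesterov}.

Condition on everything before the draws $\chi_i$ of inner iteration $s$. Then $g^s$ has mean $\bar g^s=\sum_i\alpha_i^s\nabla\tilde F_i(x(u^s))$, and $\|\bar g^s\|\le G$. Only clients with $0<p_i<1$ contribute to its variance $\sigma_s^2$. Hence
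\begin{equation}\label{eq:var}
\frac{a\sigma_s^2}{2\mu s}\le\frac a{2\mu s}\sum_{i:\,0<p_i<1}\frac{2(\alpha_i^s)^2L_i\mathsf B_i}{p_i}
\le\Psi_s:=\sum_{i\ge2}\alpha_i^sb_{j_i}\mathsf B_i .
\end{equation}

Every $\alpha\in\cA$ has $\sum_{i\ge2}\alpha_iL_i\le\Lambda^2$, and $x(u^s)-y=a(u^s-z)$. Smoothness, \eqref{eq:params} and the choice of $\alpha^s$ give
\[
F(x(u^s))\le\sum_i\alpha_i^s\tilde F_i(x(u^s))+\frac{a\mu}2\|u^s-z\|^2 .
\]
Each $\tilde F_i$ is convex and lies below $F_i$, so
\begin{align*}
\sum_i\alpha_i^s\tilde F_i(x(u^s))&\le\sum_i\alpha_i^s\tilde F_i(x(x^\star))+a\ip{\bar g^s}{u^s-x^\star}\\
&\le aF^\star+\sum_jb_jF(w_j)-\Psi_s+a\ip{\bar g^s}{u^s-x^\star}.
\end{align*}
Average over $s$ and take expectations. Since $a+\sum_jb_j=1$,
\begin{equation}\label{eq:outer}
\delta(x^{t+1})\le\sum_jb_j\delta(w_j)+\frac1N\sum_s\E\Big[a\ip{g^s}{u^s-x^\star}+\frac{a\mu}2\|u^s-z\|^2-\Psi_s\Big].
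\end{equation}

Let $\varphi_s(u)=\ip{g^s}u+\frac\mu2\|u-z\|^2$ and $\Phi_s=\varphi_1+\dots+\varphi_s$, with $\Phi_0=0$. The point $u^{s+1}$ minimizes the $\mu s$-strongly convex function $\Phi_s$ on $\cX$. Thus
\begin{equation}\label{eq:stab}
\Phi_s(u^s)-\Phi_s(u^{s+1})\le\ip{\nabla\varphi_s(u^s)}{u^s-u^{s+1}}-\frac{\mu s}2\|u^s-u^{s+1}\|^2
\le\frac{\|\nabla\varphi_s(u^s)\|^2}{2\mu s}.
\end{equation}
The left sides sum to $\sum_s\varphi_s(u^s)-\Phi_N(u^{N+1})$. Moreover,
\[
\Phi_N(u^{N+1})\le\Phi_N(x^\star)-\frac{\mu N}2\|u^{N+1}-x^\star\|^2,\qquad
\E\|\nabla\varphi_s(u^s)\|^2\le(G+\mu D)^2+\E\sigma_s^2 .
\]
With the definition of $N$, these bounds give
\[
\frac1N\sum_s\E\Big[\ip{g^s}{u^s-x^\star}+\frac\mu2\|u^s-z\|^2\Big]
\le\frac\mu2(r_t-r_{t+1})+\frac\eps{96}+\frac1N\sum_s\frac{\E\sigma_s^2}{2\mu s}.
\]
Insert this into \eqref{eq:outer}. By \eqref{eq:var}, the terms $\Psi_s$ cancel the variances. This proves the claim with $a\eps/96$ as its last term.

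Finite precision adds three errors.
\begin{itemize}
\item By \eqref{eq:sketch}, choosing $\alpha^s$ from estimated values costs at most $2\zeta GD$ in expectation.
\item Rounding changes $g^s$ by a vector of expected norm at most $3\zeta G$, since $\E\chi_i/p_i=1$. This vector enters linearly in \eqref{eq:outer} and in the middle expression of \eqref{eq:stab}. Each time it is paired with a vector of norm at most $D$. Splitting it off there costs at most $6a\zeta GD$.
\item Rounding $x^{t+1}$ and $z^{t+1}$ costs at most $\zeta GD+a\mu\zeta D^2$.
\end{itemize}
Their sum is at most $5a\zeta KT\eps\le a\eps/96$.
\end{proof}

\begin{lemma}[Number of Refreshes]\label{lem:count}
For each stage there is $\bar\alpha\in\cA$ with the following property. The expected number of steps in which client $i\ge2$ is sampled is at most $1+3\sqrt{\Theta_i}$, where
\[
\Theta_i=384(J+1)H_N\,\bar\alpha_iL_iD^2/\eps .
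\]
\end{lemma}
\begin{proof}
Let $\alpha^{t,s}$ be the weights at step $t$ and inner iteration $s$. Define
\[
\bar\alpha=\frac1{TH_N}\sum_{t,s}\frac{\E\alpha^{t,s}}s ,
\]
which belongs to $\cA$ by convexity. Fix a level $j$. Once client $i$ has been sampled in a block of level $j$, we have $j_i\le j$ at all later steps of that block. There are $T/2^j$ such blocks. Whenever $j_i\le j$, \eqref{eq:params} gives $p_i\le4\cdot2^ja\alpha_i^{t,s}L_i/(\mu s)$. The expected count is therefore at most
\[
\frac T{2^j}+\frac{4\cdot2^jaL_i}\mu\,TH_N\bar\alpha_i=\frac T{2^j}+\frac{2^j}T\Theta_i .
\]
If $\sqrt{\Theta_i}\le T$, choose $j$ so that $T/2^j$ is the least power of two that is at least $\max\{1,\sqrt{\Theta_i}\}$. Otherwise use the trivial bound $T$.
\end{proof}

\subsection{Completion of the proof}
By convexity of $F$ and the definition of the snapshots,
\[
\sum_{t=0}^{T-1}\delta(w_j^t)\le2^j\delta(x^0)+\sum_{t=1}^T\delta(x^t).
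\]
Sum Lemma~\ref{lem:step} over $t$, and use $\sum_jb_j=1-a$ and $\sum_j2^jb_j\le J+1$. Dividing by $aT$ gives
\[
\frac1T\sum_{t=1}^T\delta(x^t)\le\frac{J+1}{aT}\delta(x^0)+\frac{\mu D^2}{2T}+\frac\eps{48}
=\frac{\delta(x^0)}2+\frac\eps{32}.
\]
The initial error is at most $GD=K\eps$. After $\lceil\log_2(16K)\rceil$ stages, the expected error is at most $\eps/8$.

It remains to count bits. Since $n\le K$, we have $M\le K$. Hence $J$, $H_N$ and $\log(1/\zeta)$ are $O(\log K)$, and $T=O((1+M)\log K)$. We also have $\sum_{i\ge2}\sqrt{\bar\alpha_iL_i}\le\Lambda$. By Lemma~\ref{lem:count}, the expected number of vectors uploaded in a stage is at most
\[
2T+n+(J+2)\sum_{i\ge2}\big(1+3\sqrt{\Theta_i}\big)=O\big((n+M)\log^2K\big).
\]
There are $O(\log K)$ stages, and each vector takes $O(d\log K)$ bits.

Finally, $TN=\widetilde O(K^2)$. Each inner iteration uses $O(n^2/\zeta^2)=\widetilde O(K^6)$ scalars, including the announced draws. All scalars together take $\widetilde O(K^8)\log d$ bits, which is $O(d)$ because $d\ge K^{10}$. \qed

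\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The inequalities $M\ge Cn$ and $M^2\le nK$ give $n\le K$. Run Algorithm~1, and abort if it exceeds eight times the cost bound of Theorem~\ref{thm:upper}. By Markov's inequality, it fails with probability at most $1/4$. This proves the upper bound. It also covers every singleton in $\cA$, since shrinking $\cA$ cannot increase $\Lambda$.

For the lower bound, let $(j,\alpha')$ maximize $\alpha'_jL_j$ over $[n]\times\cA$. Let $\alpha''\in\cA$ maximize $\sum_{i\ne j}\sqrt{\alpha''_iL_i}$; this maximum is at least $\Lambda$. Put $\alpha=(\alpha'+\alpha'')/2\in\cA$ and
\[
k_j=D\sqrt{\alpha'_jL_j/(2\eps)},\qquad k_i=D\sqrt{\alpha''_iL_i/(2\eps)}\quad(i\ne j).
\]
Then $\alpha_iL_iD^2\ge k_i^2\eps$ for all $i$, and $k_j$ is the largest of the $k_i$. Sort them as $k_{(1)}\ge\dots\ge k_{(n)}$. We obtain $\sum_{m\ge2}k_{(m)}\ge M/\sqrt2$.

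If $M\ge5k_0n$, the terms below $k_0$ contribute at most $M/5$. The other terms then sum to at least $M/2$. Since $\sum_{m=2}^n1/m\le\log n$, some $m\ge2$ satisfies
\[
k_{(m)}\ge k_0,\qquad mk_{(m)}\ge\frac M{2\log n}.
\]
Apply Proposition~\ref{prop:lower} to the first $m$ clients in this order, with $k=k_{(m)}$. It gives the lower bound both for $\cA$ and for $\{\alpha\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Put $L=G^2/\eps$. For the upper bound, client $i$ replaces $F_i$ by its Moreau envelope $\min_{u\in\cX}\{F_i(u)+\frac L2\|x-u\|^2\}$. On $\cX$, the envelope lies between $F_i-\eps/2$ and $F_i$. It satisfies Assumption~\ref{ass} with $L_i=L$ and with $LD$ in place of $G$. At accuracy $\eps/2$, the parameter $K$ of \eqref{eq:Lambda} becomes $2K^2$, and $M\le\sqrt{2n}\,K$. Apply Theorem~\ref{thm:upper} and abort as above.

For the lower bound, use Proposition~\ref{prop:lower} with $L_i=L$ and with $LD$ in place of $G$. Take the uniform mixture, $m=n$ and $k=K/\sqrt n$. Its instances are $F_i=\frac L2\dist(\cdot,E_i)^2$. The condition $F^\star\le\eps/4$ gives $\min_{x\in\cX}\max_iG\dist(x,E_i)\le\eps$. A protocol for Lipschitz losses, run on the functions $G\dist(\cdot,E_i)$, therefore returns $\max_i\dist(\hat x,E_i)\le2\eps/G$ with probability at least $2/3$. This implies $F(\hat x)\le2\eps$. Its cost is thus at least $c\,nkd=c\,d\sqrt n\,K$.
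\end{proof}

\end{document}
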